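\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rnr}{\R^{n\times r}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Convergence of Bregman Gradient Methods\\ without the {\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dragomir, d'Aspremont and Bolte that the Dyn-NoLips method converges to a critical point of a coercive semialgebraic objective. We maximize a Moreau envelope over each sublevel set and show that every step after the first is bounded by a constant times a chord of the resulting curve. The coordinates of this curve are piecewise monotone, so the chords are summable.

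The proof neither uses nor establishes a Kurdyka--{\L}ojasiewicz inequality. From semialgebraic geometry it needs only quantifier elimination and the monotonicity theorem in one variable.
\end{abstract}

\section{Introduction}

We study the minimization of a sum $\Psi=f+g$, where $f$ is smooth but nonconvex and $g$ is convex. Factorized low-rank problems, with $f(X)=F(XX^T)$, are of this form. For these problems, Dragomir, d'Aspremont and Bolte \cite{DAB} introduced Dyn-NoLips, a version of the Bregman gradient method \cite{BBT,BSTV} with adaptive step sizes. Their main theorem \cite[Sect.~3]{DAB} states that the whole sequence of iterates converges to a critical point when $\Psi$ is coercive and semialgebraic.

The difficulty is to exclude a sequence whose steps tend to zero but which drifts forever along a continuum of critical points. In \cite{DAB} this is done by invoking \cite[Th.~4.1]{BSTV}, together with the nonsmooth Kurdyka--{\L}ojasiewicz (KL) inequality \cite{BDL}.

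\paragraph{Proofs through the KL inequality.}
The established argument \cite{ABS,BST,BSTV} bounds a subgradient by the step length, shows that $\Psi$ is constant on the set of cluster points, makes the KL inequality uniform near this set, and uses a concave desingularizing function to obtain a recursion on the step lengths. The KL inequality itself has to be proved separately. The simplest complete treatment we know is that of Lewis and Tian \cite[Sects.~4--6]{LT}, who replace subgradients by slopes. They prove the inequality on a manifold by differentiating along a selected curve, extend it to nonsmooth functions by stratification, and then follow the steps above.

Several earlier ideas are close to ours. Selecting a worst point at each level, and using the finite length of the resulting curve, goes back to Kurdyka \cite{Kur}. Such \emph{talweg} curves were developed in \cite{BDLM,DD}, where the points are selected by the size of a subgradient or coderivative. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} also bound an exact proximal step by the Hausdorff distance between two sublevel sets, which they control with the KL inequality. Bolte and Pauwels \cite{BP} analyze majorization methods through a value function that interlaces the objective values, and apply the KL inequality to that function.

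\paragraph{Contributions.}
We select the points by the \emph{value of the Moreau envelope} \cite{Mor} and compare the points selected at iterations $k$ and $k+2$. One line, \eqref{eq:key} below, then bounds the step from $k+1$ to $k+2$. We have not found this comparison in the literature. It removes the KL inequality and its uniformization, the stratification, the subgradient estimate and the study of cluster points. The curve is never differentiated and need not be continuous. The two textbook facts that remain, (S1) and (S2) below, are already used in the proof of the KL inequality in \cite{LT}.

The whole argument consists of Proposition~\ref{prop:length} and the proof of Theorem~\ref{thm:main}.

\paragraph{Notations.}
The space $\rnr$ carries the Frobenius inner product and norm. We write $[\Psi\le t]=\{X:\Psi(X)\le t\}$. For a differentiable function $\varphi$, convex or not, we set
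\[
D_\varphi(U,X)=\varphi(U)-\varphi(X)-\la\nabla\varphi(X),U-X\ra .
\]

\section{Sublevel Geometry for Descent Methods}

\subsection{Problem Setup}

Consider the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{X\in\rnr}\ \Psi(X):=f(X)+g(X).
\end{equation}

\begin{assumption}\label{ass}
The function $f:\rnr\to\R$ is $C^2$, and $g:\rnr\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\end{assumption}

This follows from the standing assumptions of \cite{DAB}, where $f(X)=F(XX^T)$ with $F$ of class $C^2$. A point $X$ is \emph{critical} for \eqref{eq:P} if $-\nabla f(X)\in\partial g(X)$.

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph, taken over the points where it is finite, is semialgebraic. We use two classical facts.

\begin{itemize}
\item[(S1)] \emph{Quantifier elimination} \cite[Sect.~2.2]{BCR}. A set defined from semialgebraic conditions by finitely many logical connectives and quantifiers over real variables is semialgebraic.
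\item[(S2)] \emph{Monotonicity} \cite[Ch.~3, \S1]{vdD}. A semialgebraic function $(s,+\infty)\to\R$, where $s\in\R$, is monotone (possibly constant) on $(s,s+\varepsilon)$ for some $\varepsilon>0$.
\end{itemize}

\subsection{Relative Smoothness and the Bregman Step}

Let $h:\rnr\to\R$ be a differentiable, strongly convex \emph{kernel}. Following \cite{BBT}, $f$ is called \emph{$L$-smooth relative to $h$}, where $L>0$, if $D_f\le L\,D_h$ everywhere. The model of $\Psi$ at $X$ with step size $\lambda>0$ is
\begin{equation}\label{eq:model}
\begin{aligned}
m_\lambda(U;X)&=g(U)+f(X)+\la\nabla f(X),U-X\ra+\tfrac1\lambda D_h(U,X)\\
&=\Psi(U)-D_f(U,X)+\tfrac1\lambda D_h(U,X).
\end{aligned}
\end{equation}
It is proper, lower semicontinuous and strongly convex in $U$. Hence it has a unique minimizer
\[
T_\lambda(X)=\argmin_{U\in\rnr} m_\lambda(U;X).
\]

\subsection{The Comparison Curve}

The following proposition is the only place where semialgebraicity is used. Its first condition is the usual sufficient decrease. Its second says that each step reaches a value no larger than the optimal value of a Euclidean proximal subproblem.

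\begin{proposition}[Finite length]\label{prop:length}
Let $\Psi:\rnr\to\R\cup\{+\infty\}$ be lower semicontinuous, coercive and semialgebraic. Let $a,b>0$, and let $\{X^k\}_{k\ge0}$ be points at which $\Psi$ is finite, such that for all $k\ge0$
\begin{align}
\Psi(X^{k+1})&\le\Psi(X^k)-a\|X^{k+1}-X^k\|^2,\label{eq:A}\tag{A}\\
\Psi(X^{k+1})&\le\Psi(U)+b\|U-X^k\|^2\qquad\forall\,U\in\rnr.\label{eq:B}\tag{B}
\end{align}
Then $\sum_k\|X^{k+1}-X^k\|<\infty$.
\end{proposition}

\begin{proof}
The sublevel sets of $\Psi$ are compact, so $\Psi$ attains a finite minimum. The Moreau envelope
\[
E(X)=\inf_{U}\big\{\Psi(U)+b\|U-X\|^2\big\}
\]
is therefore finite. It is upper semicontinuous, as an infimum of continuous functions. For $t\ge\min\Psi$, the maximizers of $E$ on $[\Psi\le t]$ thus form a nonempty compact set. Let $\gamma(t)$ be its lexicographically smallest element, obtained by minimizing the $nr$ entries one after another. The definitions of $E$ and $\gamma$ involve only $\Psi$, polynomial inequalities and quantifiers, so $\gamma$ is semialgebraic by (S1).

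Put $t_k=\Psi(X^k)$ and $Y^k=\gamma(t_k)$. Then
\begin{equation}\label{eq:key}
t_{k+1}\ \le\ E(X^k)\ \le\ E(Y^k)\ \le\ t_{k+2}+b\|Y^{k+2}-Y^k\|^2 .
\end{equation}
The first inequality is \eqref{eq:B}. The second holds because $X^k\in[\Psi\le t_k]$. For the third, take $U=Y^{k+2}\in[\Psi\le t_{k+2}]$ in the definition of $E(Y^k)$. Combining \eqref{eq:A} and \eqref{eq:key} gives
\begin{equation}\label{eq:chord}
a\|X^{k+2}-X^{k+1}\|^2\ \le\ t_{k+1}-t_{k+2}\ \le\ b\|Y^{k+2}-Y^k\|^2 .
\end{equation}

The sequence $t_k$ is nonincreasing and bounded below, so it is either eventually constant or tends to its limit strictly from above. In both cases each entry $Y^k_{ij}=\gamma_{ij}(t_k)$ is eventually monotone in $k$, by (S2) in the second case. It is also bounded, since $Y^k\in[\Psi\le t_0]$. Hence a tail of $\sum_k|Y^{k+2}_{ij}-Y^k_{ij}|$ telescopes, and this series converges. Summing over $i,j$ gives $\sum_k\|Y^{k+2}-Y^k\|<\infty$, and taking square roots in \eqref{eq:chord} completes the proof.
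\end{proof}

\section{Convergence of Dyn-NoLips}

Algorithm~\ref{algo} is the method of \cite{DAB}, with step sizes indexed from $0$.

\begin{algorithm}[H]
\caption{Dyn-NoLips \cite{DAB}}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} a kernel $h$, a bound $\lmax>0$, and a point $X^0$ with $\Psi(X^0)<\infty$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $X^{k+1}=T_{\lambda_k}(X^k)$, with $\lambda_k\in(0,\lmax]$ selected so that \eqref{eq:test} holds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Step size choice.}
The acceptance test is
\begin{equation}\label{eq:test}
D_f(X^{k+1},X^k)\le\tfrac1{\lambda_k}D_h(X^{k+1},X^k).
\end{equation}
Under relative smoothness, every step size up to $1/L$ passes it. Two rules are given in \cite{DAB}.
\begin{itemize}
\item \textbf{Fixed step size.} Use a constant step no larger than $1/L$.
\item \textbf{Dynamical step size.} Halve a trial step until \eqref{eq:test} holds. The next trial step is twice the accepted one, capped at $\lmax$.
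\end{itemize}
In the second rule only steps above $1/L$ are halved, so $\lambda_k\ge\min\{\lambda_0,1/(2L)\}$ by induction. Both rules therefore satisfy
\begin{equation}\label{eq:lmin}
\lmin:=\inf_k\lambda_k>0 .
\end{equation}
The proof in \cite{DAB} also starts from such a bound. Some restriction of this kind is necessary; Appendix~\ref{app} treats arbitrary step sizes.

\paragraph{Convergence to a critical point.}
We can now prove the theorem of \cite{DAB}.

\begin{theorem}[Convergence of Dyn-NoLips]\label{thm:main}
Under Assumption~\ref{ass}, suppose that
\begin{enumerate}
\item $h$ is $C^2$ and strongly convex on $\rnr$, and $f$ is $L$-smooth relative to $h$;
\item $\Psi$ is coercive and semialgebraic.
\end{enumerate}
Let $\{X^k\}_{k\ge0}$ be produced by Algorithm~\ref{algo} with either step size rule, or with any other rule satisfying \eqref{eq:lmin}. Then the values $\Psi(X^k)$ are nonincreasing, and $\{X^k\}_{k\ge0}$ has finite length and converges to a critical point of \eqref{eq:P}.
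\end{theorem}

\begin{proof}
Let $\sigma>0$ be a strong convexity modulus of $h$, and set $a=\sigma/(2\lmax)$. The model $m_k=m_{\lambda_k}(\,\cdot\,;X^k)$ is $2a$-strongly convex with minimizer $X^{k+1}$, and \eqref{eq:test} says that $\Psi(X^{k+1})\le m_k(X^{k+1})$. Hence
\begin{equation}\label{eq:step}
\Psi(X^{k+1})+a\|U-X^{k+1}\|^2\le m_k(U)\qquad\forall\,U\in\rnr .
\end{equation}
Taking $U=X^k$ gives \eqref{eq:A}. Thus the values are nonincreasing, and the iterates stay in the compact set $K=[\Psi\le\Psi(X^0)]$.

Let $M>0$ bound the operator norms of $\nabla^2f$ and $\nabla^2h$ on a ball containing $K$, and set $b=\frac M2(1+1/\lmin)$. For $U\in K$, Taylor's formula and \eqref{eq:model} give $m_k(U)\le\Psi(U)+b\|U-X^k\|^2$, so \eqref{eq:step} yields \eqref{eq:B}. For $U\notin K$, \eqref{eq:B} holds because $\Psi(U)>\Psi(X^0)\ge\Psi(X^{k+1})$. By Proposition~\ref{prop:length}, the sequence has finite length, so it converges to some $X^*\in K$.

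Letting $k\to\infty$ in \eqref{eq:B} and using lower semicontinuity, we get
\begin{equation}\label{eq:limit}
\Psi(X^*)\le\Psi(U)+b\|U-X^*\|^2\qquad\forall\,U\in\rnr .
\end{equation}
So $X^*$ minimizes the sum of the convex function $g$ and the smooth function $f+b\|\cdot-X^*\|^2$, whose gradient at $X^*$ is $\nabla f(X^*)$. The first-order optimality condition is $-\nabla f(X^*)\in\partial g(X^*)$.
\end{proof}

As in \cite{DAB}, only the sum $\Psi$ has to be semialgebraic. The curve $\gamma$ depends on the kernel and the step sizes only through the number $b$.

\section{Applications}

The same proof covers two further settings that are usually handled with the KL inequality.

\subsection{Nonconvex Penalties}

Drop the convexity of $g$ and, as in \cite{BSTV}, let $X^{k+1}$ be any minimizer of $m_k$ for a fixed step $\lambda<1/L$. Relative smoothness gives
\[
\Psi(X^{k+1})+\big(\tfrac1\lambda-L\big)D_h(X^{k+1},X^k)\le m_k(X^{k+1})\le m_k(U)\qquad\forall\,U\in\rnr.
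\]
Used in place of \eqref{eq:step}, this yields \eqref{eq:A} with $a=\frac\sigma2(\frac1\lambda-L)$, and \eqref{eq:B} as before. The iterates therefore converge to a point satisfying \eqref{eq:limit}, at which $0$ is a Fr\'echet subgradient of $\Psi$.

\subsection{Definable Objectives}

Facts (S1) and (S2) hold for the sets and functions definable in any o-minimal expansion of the real field \cite{vdD}. Proposition~\ref{prop:length} and Theorem~\ref{thm:main} thus hold for definable $\Psi$, with the same proofs.

\section{Conclusion}

The convergence of Dyn-NoLips follows from two inequalities on function values and a comparison with one semialgebraic curve. This proves the theorem of \cite{DAB} in full. It does not replace the KL framework in general, which also covers nondefinable KL functions and inexact schemes \cite{ABS} for which \eqref{eq:B} may fail. It would be interesting to find a similar comparison for inertial methods.

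\appendix
\section{Step Sizes without a Lower Bound}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. It describes what happens if Algorithm~\ref{algo} may use any steps that pass \eqref{eq:test}.

The limit then need not be critical. Take $n=r=1$, $f(x)=x^4$, $g=0$, $h(x)=x^4/4+x^2/2$ and $X^0=1$, so that $L=4$. If $\sum_k\lambda_k\le1/4$, all steps pass the test and $|X^k|\le1$. From $h'(X^{k+1})=h'(X^k)-4\lambda_k(X^k)^3$ we get $h'(X^k)\ge1$ for all $k$. The iterates thus stay away from $0$, the only critical point. Summability of the steps is the only obstruction.

\begin{proposition}[Arbitrary step sizes]
In Theorem~\ref{thm:main}, allow any steps $\lambda_k\in(0,\lmax]$ satisfying \eqref{eq:test}. Then the values are nonincreasing and the iterates converge. If $\sum_k\lambda_k=\infty$, the limit is critical.
\end{proposition}

\begin{proof}
The proof of \eqref{eq:A} did not use \eqref{eq:lmin}, so $t_k=\Psi(X^k)$ is nonincreasing and convergent. Keep $\sigma$, $K$ and $M$ as above, and set $c=M/\sigma$, so that $|D_f|\le cD_h$ on $K\times K$. Since $m_k-h/\lambda_k$ is convex, the optimality condition at $X^{k+1}$ gives the standard inequality $m_k(U)\ge m_k(X^{k+1})+D_h(U,X^{k+1})/\lambda_k$ (compare \cite[Rem.~4.1]{BSTV}). With \eqref{eq:model} and \eqref{eq:test}, it follows that
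\begin{equation}\label{eq:three}
\lambda_k\big(t_{k+1}-\Psi(U)\big)+D_h(U,X^{k+1})\le(1+c\lambda_k)\,D_h(U,X^k)\qquad\forall\,U\in K.
\end{equation}
For $U=X^k$ this gives $\frac\sigma2\|X^{k+1}-X^k\|^2\le\lambda_k(t_k-t_{k+1})$. If $\sum_k\lambda_k<\infty$, the sequence has finite length by the Cauchy--Schwarz inequality.

Otherwise, choose $0=k_0<k_1<\cdots$ such that $\lmax\le\sum_{k_j\le k<k_{j+1}}\lambda_k\le2\lmax$ for all $j$. Fix $p=k_j<q\le k_{j+1}$. For $p\le k\le q$, the weights $w_k=\prod_{p\le i<k}(1+c\lambda_i)^{-1}$ lie in $[w,1]$, where $w=e^{-2c\lmax}$. Multiply \eqref{eq:three} by $w_{k+1}$, sum over $p\le k<q$, and use $t_q\le t_{k+1}$. With $s=\sum_{p\le k<q}w_{k+1}\lambda_k$, we obtain
\[
s\big(t_q-\Psi(U)\big)+w\,D_h(U,X^q)\le D_h(U,X^p)\le\tfrac M2\|U-X^p\|^2\qquad\forall\,U\in K .
\]
Since $s\le2\lmax$, the choice $U=X^p$ gives
\begin{equation}\label{eq:block}
\frac{w\sigma}{4\lmax}\|X^q-X^p\|^2\le t_p-t_q .
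\end{equation}
When $q=k_{j+1}$ we also have $s\ge w\lmax$. Hence $t_q\le\Psi(U)+\frac{M}{2w\lmax}\|U-X^p\|^2$ for $U\in K$, and trivially for $U\notin K$. The subsequence $\{X^{k_j}\}_j$ thus satisfies \eqref{eq:A} and \eqref{eq:B}, so it converges to a critical point as in the proof of Theorem~\ref{thm:main}. The right side of \eqref{eq:block} is at most $t_{k_j}-t_{k_{j+1}}$, which tends to $0$. The whole sequence therefore has the same limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DAB}
R.-A. Dragomir, A. d'Aspremont, and J. Bolte.
Quartic first-order methods for low-rank minimization.
\emph{Journal of Optimization Theory and Applications}, 189:341--363, 2021. arXiv:1901.10791.

\bibitem{BBT}
H. H. Bauschke, J. Bolte, and M. Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

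\bibitem{BSTV}
J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd.
First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems.
\emph{SIAM Journal on Optimization}, 28(3):2131--2151, 2018. arXiv:1706.06461.

\bibitem{BDL}
J. Bolte, A. Daniilidis, and A. Lewis.
The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.
\emph{SIAM Journal on Optimization}, 17(4):1205--1223, 2007.

\bibitem{ABS}
H. Attouch, J. Bolte, and B. F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem{BST}
J. Bolte, S. Sabach, and M. Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
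\emph{Mathematical Programming}, 146:459--494, 2014.

\bibitem{LT}
A. S. Lewis and T. Tian.
The complexity of first-order optimization methods from a metric perspective.
arXiv:2305.03208, 2023.

\bibitem{Kur}
K. Kurdyka.
On gradients of functions definable in o-minimal structures.
\emph{Annales de l'Institut Fourier}, 48(3):769--783, 1998.

\bibitem{BDLM}
J. Bolte, A. Daniilidis, O. Ley, and L. Mazet.
Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity.
\emph{Transactions of the American Mathematical Society}, 362(6):3319--3363, 2010. Preprint version: arXiv:0802.0826.

\bibitem{DD}
A. Daniilidis and D. Drusvyatskiy.
Sweeping by a tame process.
arXiv:1412.8581, 2014.

\bibitem{BP}
J. Bolte and E. Pauwels.
Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs.
\emph{Mathematics of Operations Research}, 41(2):442--465, 2016.

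\bibitem{Mor}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{BCR}
J. Bochnak, M. Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{vdD}
L. van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
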